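# CONVERGENCE RATE OF THE POWER PENALTY APPROACH TO DISCRETE DOUBLE OBSTACLE PROBLEMS: A ONE-ROW PROOF

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zhang, Yang and Wang proved that the power penalty approximation of a discrete double obstacle problem has error $\mathcal O(\lambda^{-k})$ when the system matrix is an irreducibly diagonally dominant M-matrix. We obtain their theorem from a single row of the penalized equation, with no a priori bound, residual estimate or matrix inversion. The proof works for all $\lambda>0$ and $k>0$ and gives an explicit, asymptotically exact constant. With a different constant, it extends to all P-matrices.

## 1. Introduction

This paper concerns the following problem, in which inequalities, minima and maxima of vectors are taken entry by entry.

**Problem 1.** *Given $A=(a_{ij})\in\mathbb R^{N\times N}$ and $b,f,g\in\mathbb R^N$ with $f<g$, find $x^*\in\mathbb R^N$ such that $H(x^*)=0$, where*

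$$H(x):=\max\{\min\{Ax-b,\;x-f\},\;x-g\}.$$

The number $H_i(x)$ is the point of the interval $[x_i-g_i,\,x_i-f_i]$ nearest to $(Ax-b)_i$. In terms of the multiplier $r:=b-Ax^*$, Problem 1 is therefore equivalent to

$$f\le x^*\le g,\qquad r_i>0\ \Rightarrow\ x_i^*=g_i,\qquad r_i<0\ \Rightarrow\ x_i^*=f_i. \tag{1}$$

Zhang, Yang and Wang [10] approximate $x^*$ by the solution $x_\lambda$ of an equation with two penalty terms of weight $\lambda$ and power $1/k$ (Problem 2 below). Their main result [10, Theorem 3.2] says that, under assumption (A) below, $\|x^*-x_\lambda\|_\infty\le C/\lambda^k$ for all large $\lambda$, with $C$ independent of $\lambda$.

Their proof has three stages. It bounds $x_\lambda$ uniformly in $\lambda$, then bounds the residual $H(x_\lambda)$, and finally passes from the residual to the error. It uses three partitions of the index set and the inverses of four auxiliary matrices. The same stages appear in the analysis of discrete HJB equations by Witte and Reisinger [9, Section 3].

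Other methods are available for related problems. For one obstacle, a standard argument bounds the constraint violation and then shifts the penalized solution to make it feasible; see the account in [5, Section 1]. Wang and Yang [8] treat two obstacles under monotonicity hypotheses. These do not follow from (A), since the matrix with rows $(1,-1)$ and $(-8,9)$ satisfies (A) but has $w^\top Aw=-5$ for $w=(2,1)^\top$. Tian, Hu and Yang [7] obtain penalty rates for nonlinear complementarity problems under a uniform P-type condition.

Our contribution is to replace the three stages by one inequality. Consider a row $i$ in which the error $w=x_\lambda-x^*$ and the vector $Aw$ are both positive. In that row, $r_i$ exceeds the upper penalty term. This forces $x_i^*=g_i$, so the penalty term equals $\lambda w_i^{1/k}$, and the same inequality bounds the error. After a change of sign if necessary, such a row can be found where $|w_i|$ is largest.

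The closest precedent known to us is Nochetto's estimate [4, Theorem 2.1] for the continuous problem with one obstacle and $k=1$, as presented in [2, Theorem 5]. The idea of bounding the error by the exact multiplier is already there. That proof tests the error equation with high odd powers of the error, applies the Poincaré, Hölder and Young inequalities, and lets the power tend to infinity. Our choice of row is the classical discrete maximum principle argument (cf. [6]), and inspecting a maximizing index is routine in comparison proofs such as [5, Proposition 2.2]. What we add is the observation that this one row gives the whole theorem of [10].

Section 2 states the penalized problem and selects the row. Section 3 proves the rate and draws some consequences. Section 4 treats an example, and Section 5 concludes. **The complete proof of [10, Theorem 3.2] consists of Lemma 2.1 and Theorem 3.1**, and it uses no cited result.

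The hypothesis of [10] is that $A$ is an irreducibly diagonally dominant M-matrix. Written out, it is the following.

**(A):** *The off-diagonal entries of $A$ are nonpositive. The row sums $s_i:=\sum_j a_{ij}$ are nonnegative, and at least one is positive. The matrix is irreducible: for each nonempty proper subset $J$ of $\{1,\dots,N\}$ there are $i\in J$ and $j\notin J$ with $a_{ij}\ne0$.*

## 2. Penalty approach

Let $[u]_\pm:=\max\{\pm u,0\}$, and take powers of vectors entry by entry. The penalized problem of [10] is as follows.

**Problem 2.** *Given $\lambda>0$ and $k>0$, find $x_\lambda\in\mathbb R^N$ such that*

$$Ax_\lambda-b-\lambda[x_\lambda-f]_-^{1/k}+\lambda[x_\lambda-g]_+^{1/k}=0. \tag{2}$$

Assumption (A) enters the error estimate only through the next lemma.

**Lemma 2.1.** *Assume (A). If $w\in\mathbb R^N$ and $m:=\max_j w_j>0$, then there is an index $i$ with $w_i=m$ and $(Aw)_i>0$.*

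*Proof.* Whenever $w_i=m$, we have

$$(Aw)_i=m\,s_i+\sum_{j\ne i}|a_{ij}|\,(m-w_j),$$

and no term on the right is negative. If $w$ is constant, choose $i$ with $s_i>0$. Otherwise, irreducibility gives $i$ and $j$ with $w_i=m>w_j$ and $a_{ij}\neq0$. In both cases one term is positive. □

The rest of this section verifies, for completeness, that both problems are uniquely solvable. It is not used in the proof of Theorem 3.1.

Under (A), Lemma 2.1 applied to $w$ or $-w$ gives the following property.

**(P):** *For every $w\ne0$ there is an index $i$ with $w_i(Aw)_i>0$.*

By results of Fiedler and Pták [1], (P) characterizes the P-matrices, that is, the matrices whose principal minors are all positive. This class includes all nonsingular M-matrices and all positive definite matrices. By compactness of the unit sphere, (P) gives a constant $c>0$, familiar from [3], such that

$$\max_i w_i(Aw)_i\ge c\,\|w\|_\infty^2\qquad\text{for all }w\in\mathbb R^N. \tag{3}$$

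**Proposition 1.** *Under (P), and in particular under (A), each of Problems 1 and 2 has exactly one solution.*

*Proof.* Write (2) as $F(x_\lambda)=0$. Note that $F_i(x)-(Ax)_i$ is a nondecreasing function of $x_i$ alone.

Let $x\ne y$. After exchanging $x$ and $y$ if necessary, (P) gives an $i$ with $x_i>y_i$ and $(Ax)_i>(Ay)_i$. Then $H_i(x)>H_i(y)$ and $F_i(x)>F_i(y)$. This proves uniqueness for both problems.

For existence, let $G:\mathbb R^N\to\mathbb R^N$ be continuous and let $l<u$. By Brouwer's theorem, the continuous self-map $x\mapsto\min\{\max\{x-G(x),l\},u\}$ of the box $[l,u]$ has a fixed point $x$. At this point,

$$G_i(x)<0\ \Rightarrow\ x_i=u_i,\qquad G_i(x)>0\ \Rightarrow\ x_i=l_i.$$

Taking $G(x)=Ax-b$ on $[f,g]$ gives (1).

Now take $G=F$ on $[-L,L]^N$, with $L>\|F(0)\|_\infty/c$. For every $i$ we have $x_iF_i(x)\le0$, and hence

$$x_i(Ax)_i\le x_i\bigl(F_i(x)-F_i(0)\bigr)\le\|x\|_\infty\|F(0)\|_\infty .$$

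By (3), $\|x\|_\infty\le\|F(0)\|_\infty/c<L$. Thus $x$ lies in the interior of the box, and $F(x)=0$. □

## 3. Convergence analysis

Put $w:=x_\lambda-x^*$. Since $r=b-Ax^*$, equation (2) reads

$$r=Aw+\lambda[x^*+w-g]_+^{1/k}-\lambda[x^*+w-f]_-^{1/k}. \tag{4}$$

### 3.1. Rate of convergence

**Theorem 3.1.** *Assume (A), let $\lambda>0$ and $k>0$, and let $x^*$ and $x_\lambda$ solve Problems 1 and 2. Then*

$$\|x^*-x_\lambda\|_\infty\le\frac{\|b-Ax^*\|_\infty^{k}}{\lambda^k}. \tag{5}$$

*Proof.* Suppose $w\ne0$. Replacing $(x^*,x_\lambda,b,f,g)$ by $(-x^*,-x_\lambda,-b,-g,-f)$ preserves (1) and (2) and changes the signs of $w$ and $r$. We may therefore assume that $\max_jw_j=\|w\|_\infty$.

By Lemma 2.1 there is an $i$ with $w_i=\|w\|_\infty$ and $(Aw)_i>0$. Since $x_i^*+w_i>f_i$, row $i$ of (4) gives

$$r_i>\lambda\,[x_i^*+w_i-g_i]_+^{1/k}. \tag{6}$$

In particular $r_i>0$, so $x_i^*=g_i$ by (1). Hence (6) says that $r_i>\lambda\|w\|_\infty^{1/k}$, which proves (5). □

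The numerator in (5) does not depend on $\lambda$, so this proves [10, Theorem 3.2]. If the numerator vanishes, any $C>0$ will do.

**Remark 1.** The two preparatory results of [10] now follow from the rate. For $\lambda>1$, (5) gives $\|x_\lambda\|_\infty\le\|x^*\|_\infty+\|r\|_\infty^k$, which is [10, Lemma 2.1]. Since $\min$ and $\max$ are nonexpansive in the maximum norm and $H(x^*)=0$, it also gives

$$\|H(x_\lambda)\|_\infty\le\max\{1,\|A\|_\infty\}\,\frac{\|r\|_\infty^k}{\lambda^k},$$

which is [10, Theorem 3.1].

### 3.2. Sharpness and extension

The constant in (5) cannot be lowered for any instance of Problem 1 satisfying (A). It can also be bounded without knowing $x^*$, by a discrete form of the classical Lewy–Stampacchia inequality.

**Corollary 3.2.** *Under (A), for every $k>0$,*

$$\lim_{\lambda\to\infty}\lambda^k\|x^*-x_\lambda\|_\infty=\|r\|_\infty^k,\qquad \|r\|_\infty\le\max\bigl\{\|[b-Ag]_+\|_\infty,\ \|[Af-b]_+\|_\infty\bigr\}.$$

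*Proof.* In row $i$ of (4), at most one penalty term is nonzero. Its size is at most $\lambda|w_i|^{1/k}$, because $f\le x^*\le g$. Together with (5), this gives

$$\|r\|_\infty-\|Aw\|_\infty\le\lambda\|w\|_\infty^{1/k}\le\|r\|_\infty .$$

The limit follows, since $w\to0$ by (5).

If $r_i>0$, then $g-x^*$ is nonnegative and its $i$th entry is zero. Hence $(A(g-x^*))_i\le0$, that is, $r_i\le(b-Ag)_i$. Likewise, if $r_i<0$, then $(A(x^*-f))_i\le0$, that is, $-r_i\le(Af-b)_i$. □

A different choice of row removes the sign, dominance and irreducibility conditions on $A$.

**Corollary 3.3.** *Assume only (P), and let $c$ be as in (3). For all $\lambda>0$ and $k>0$,*

$$\|x^*-x_\lambda\|_\infty\le\frac{\|A\|_\infty}{c}\cdot\frac{\|r\|_\infty^k}{\lambda^k}.$$

*Proof.* Suppose $w\ne0$, and choose $i$ with $w_i(Aw)_i\ge c\|w\|_\infty^2$. By the change of sign in the proof of Theorem 3.1, we may assume that $w_i>0$ and $(Aw)_i>0$. These two inequalities again give (6) and $x_i^*=g_i$, so $w_i<(r_i/\lambda)^k$. The claim now follows from $c\|w\|_\infty^2\le w_i\|A\|_\infty\|w\|_\infty$. □

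## 4. An example

In [10, Example 1], a rate close to $\lambda^{-k}$ was observed numerically for a matrix that violates (A). Corollary 3.3 accounts for this observation.

**Example 1.** The data are

$$A=\begin{bmatrix}1&2&2&2\\2&5&6&6\\2&6&9&10\\2&6&10&13\end{bmatrix},\qquad b=\begin{bmatrix}11\\30\\50\\100\end{bmatrix},\qquad f=0,\qquad g=\begin{bmatrix}5\\5\\5\\5\end{bmatrix}.$$

Here $x^*=(1,0,0,5)^\top$ and $r=(0,-2,-2,33)^\top$. We have $A=BB^\top$, where $B$ is lower triangular with ones on the diagonal and twos below it. Thus $A$ is positive definite, and Corollary 3.3 gives $w=\mathcal O(\lambda^{-k})$ for every $k>0$.

Take $k=1$ and let $\lambda\to\infty$. Since $w\to0$, the last three rows of (4) give $\lambda(w_2,w_3,w_4)\to(-2,-2,33)$. For large $\lambda$, both penalty terms vanish in the first row, so $w_1=-2(w_2+w_3+w_4)$. Therefore

$$\lambda(x_\lambda-x^*)\to(-58,-2,-2,33)^\top .$$

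This agrees with the values $(x_\lambda)_1=0.9942$ and $(x_\lambda)_4=5.0033$ reported for $\lambda=10^4$ in [10, Table 1]. Since $58>33=\|r\|_\infty$, it also shows that some additional factor is needed when (A) is weakened to (P).

## 5. Conclusions

Under (A), the convergence theorem of Zhang, Yang and Wang follows from one row of the penalized equation, chosen where the error is largest. In that row the exact solution touches an obstacle, so the error equals the constraint violation and is controlled by the multiplier. The resulting bound $(\|b-Ax^*\|_\infty/\lambda)^k$ holds for all $\lambda,k>0$ and is asymptotically exact as $\lambda\to\infty$. For P-matrices, the same bound holds up to a factor depending only on $A$.
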